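# EXACT LOWER BOUNDS ON THE RESOLVENT PARAMETERS IN MK VISCOSITY APPROXIMATION WITH BALANCED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MK viscosity iteration of Li and Yang approximates a common solution of a monotone equilibrium problem and a fixed point problem in a Hilbert space. Keeping their conditions on the weights, we prove strong convergence under an averaged condition on the resolvent parameters $r_n$, which may be arbitrarily small at almost every step. For balanced viscosity weights, including all weights of order $n^{-a}$ with $0<a\le1$, we characterize the sequences $\{\rho_n\}$ for which $r_n\ge\rho_n$ guarantees convergence. In finite dimensions, and for a class of bifunctions containing convex minimization, we give necessary and sufficient conditions on $\{r_n\}$ itself, without balancedness.

**Keywords.** Equilibrium problem; Fixed point; Meir–Keeler contraction; Resolvent parameter; Viscosity method.

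## 1. Introduction

Throughout, $S$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\mathscr B:S\times S\to\mathbb R$, the equilibrium problem of Blum and Oettli [4] asks for
$$x\in S\quad\text{with}\quad \mathscr B(x,y)\ge0,\quad\forall y\in S.$$
We write $Sol(\mathscr B,S)$ for its solution set. The choices $\mathscr B(x,y)=\langle Ax,y-x\rangle$ and $\mathscr B(x,y)=f(y)-f(x)$ give variational inequalities and minimization problems. The usual restrictions are, for all $x,y,z\in S$:

(R1) $\mathscr B(x,x)=0$;

(R2) $\mathscr B(x,y)+\mathscr B(y,x)\le0$;

(R3) $\limsup_{t\downarrow0}\mathscr B((1-t)x+tz,y)\le\mathscr B(x,y)$;

(R4) $\mathscr B(x,\cdot)$ is convex and lower semicontinuous.

Recall that $\mathscr N:S\to H$ is nonexpansive if $\|\mathscr Nx-\mathscr Ny\|\le\|x-y\|$ on $S$. It is quasi-nonexpansive if this holds whenever $y$ belongs to the fixed point set $Fix(\mathscr N)$. The mapping $I-\mathscr N$ is demiclosed at zero if $z_k\rightharpoonup z$ and $z_k-\mathscr Nz_k\to0$ imply $z\in Fix(\mathscr N)$.

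A mapping $\mathscr C:S\to H$ is a Meir–Keeler (MK) contraction if every $\varepsilon>0$ admits $\delta>0$ such that $\varepsilon\le\|x-y\|<\varepsilon+\delta$ implies $\|\mathscr Cx-\mathscr Cy\|<\varepsilon$.

Mann's iteration [12] need not converge in norm [8]. Halpern [9] obtained norm convergence by adding an anchor. Moudafi [15] replaced the anchor by a contraction, and Suzuki [18] by an MK contraction. In 2007, S. Takahashi and W. Takahashi [19] combined the viscosity method with equilibrium problems.

In 2022, Li and Yang [10] studied the iteration
$$\begin{cases}y_n\in S,\quad\langle y-y_n,y_n-x_n\rangle+r_n\mathscr B(y_n,y)\ge0,\quad\forall y\in S,\\ x_{n+1}=\alpha_n\mathscr Ny_n+\beta_n\mathscr Cy_n+\gamma_nx_n,\end{cases}\tag{1.1}$$
where $x_0\in H$ and the weights $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy
$$\alpha_n+\beta_n+\gamma_n=1,\quad\beta_n\to0,\quad\sum_n\beta_n=\infty,\quad0<\liminf_n\gamma_n\le\limsup_n\gamma_n<1.\tag{1.2}$$
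For nonexpansive $\mathscr N$, they proved strong convergence to a common solution, when one exists, under
$$\inf_nr_n>0,\qquad|r_{n+1}-r_n|\to0.\tag{1.3}$$

Conditions like the second one in (1.3) can be removed by known methods [1, 11]. The first is more delicate. The closest result known to us is due to Sulaver [17] and concerns the update $x_{n+1}=\beta_n\mathscr Cx_n+(1-\beta_n)\mathscr Ny_n$. There $\mathscr C$ is a contraction, $\mathscr N$ is strongly quasi-nonexpansive, and $I-\mathscr N$ is demiclosed at zero. Strong convergence holds if
$$\sum_{n:\ \beta_n\ge\varepsilon r_n^m}\beta_n<\infty,\quad\forall\varepsilon>0,\tag{1.4}$$
with $m=2$. The exponent $m=1$ suffices under the property

(P) if $p\in Sol(\mathscr B,S)$, $z_k\rightharpoonup z$ in $S$ and $\mathscr B(z_k,p)\to0$, then $z\in Sol(\mathscr B,S)$.

It is also shown in [17] that (P) holds for convex minimization and cocoercive variational inequalities, and that both exponents are sharp. However, (1.4) is only sufficient, and it constrains $r_n$ at all indices outside a set of finite total weight.

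In this paper we keep (1.2) and replace (1.3) by conditions on averages of $r_n$, strictly weaker than (1.4). For balanced weights, defined in Section 2, we find exactly which lower bounds on $r_n$ guarantee convergence in every Hilbert space. In finite dimensions, and under (P), we find the exact condition on $r_n$ for all weights satisfying (1.2). For general bifunctions in infinite dimensions with unbalanced weights, we prove sufficiency only.

For example, let $\beta_n$ be of order $1/n$. It then suffices that $r_n\ge n^{-1/5}$ when $n$ is a perfect square, the other $r_n$ being arbitrary positive numbers. Requiring $r_n\ge1$ at the perfect cubes suffices in finite dimensions, but not in $\ell^2$.

## 2. Tools

An *interval* $I$ of indices is a nonempty finite set of consecutive nonnegative integers, and $|I|$ is its cardinality. We write $\beta(E)=\sum_{n\in E}\beta_n$ for the *weight* of a set $E$, and use the same notation for sums of other sequences. A *window* is an interval of weight at most $1$.

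The sequence $\{\beta_n\}$ is *balanced* if there is $\Gamma\ge1$ such that $\beta_i\le\Gamma\beta_j$ whenever $i,j$ lie in a common window. This holds if $\beta_n\asymp(n+1)^{-a}$ with $0<a\le1$, because $(j+1)/(i+1)$ is then bounded on windows. Here $\asymp$ means equality up to factors bounded above and away from zero.

Let $r=\{r_n\}$ be nonnegative and $M,K>0$. An interval $I$ is *$(M,K)$-quiet* if
$$\sum_{n\in I}\min\{r_n^2,1\}\le M\beta(I)\qquad\text{and}\qquad|I|\,\beta(I)\ge K.$$
Define
$$D_r(M,K)=\lim_{n\to\infty}\ \sup\ \sum_{I\in\mathcal I}\beta(I),$$
where the supremum is over all windows $W\subset[n,\infty)$ and all families $\mathcal I$ of disjoint $(M,K)$-quiet subintervals of $W$. This number is nondecreasing in $M$ and nonincreasing in $K$. For $m=1,2$ we also consider

(W$_m$) $\sum_{n\in I_k}\min\{r_n^m,1\}\to\infty$ for all intervals $I_k$ with $\min I_k\to\infty$ and $\inf_k\beta(I_k)>0$.

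These interval tests are modelled on Molchanov's criterion in spectral theory [14].

**Lemma 2.1.** [4, 6] *Assume (R1)–(R4), and let $r>0$. For each $x\in H$ there is a unique $z=Res^{\mathscr B}_rx\in S$ with $\langle y-z,z-x\rangle+r\mathscr B(z,y)\ge0$ for all $y\in S$. The mapping $Res_r^{\mathscr B}$ is nonexpansive, and its fixed point set is the closed convex set $Sol(\mathscr B,S)$. A point $p\in S$ lies in this set if and only if $\mathscr B(y,p)\le0$ for all $y\in S$.*

**Lemma 2.2.** [2] *If $\mathscr N:S\to H$ is quasi-nonexpansive, then $Fix(\mathscr N)$ is closed and convex. If it is nonexpansive, then $I-\mathscr N$ is demiclosed at zero. Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$ (Kirszbraun–Valentine).*

The next lemma is a form of an observation of Suzuki [18].

**Lemma 2.3.** *Let $\mathscr C:S\to H$ be an MK contraction and $\varepsilon>0$. There is $q\in(0,1)$ such that $\|\mathscr Cx-\mathscr Cy\|\le(1-q)\|x-y\|+q\varepsilon$ for all $x,y\in S$.*

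*Proof.* The mapping $\mathscr C$ is nonexpansive. There is $s\in(\varepsilon/2,\varepsilon]$ such that points at distance $s$ have images at distance less than $\varepsilon/2$. Put $1-q=\varepsilon/(2s)$. Cut the segment $[x,y]$ into pieces of length $s$ and a remainder of length $t<s$. Then $\|\mathscr Cx-\mathscr Cy\|\le(1-q)(\|x-y\|-t)+t$. □

We also need the Krylov–Bogolyubov construction, the portmanteau theorem and Poincaré recurrence.

**Lemma 2.4.** [3, 7] *Let $\Sigma$ be a continuous self-map of a compact metric space $Z$, let $\zeta_k\in Z$, and let $J_k\to\infty$ be integers. A subsequence of the measures $\mathbb P_k=J_k^{-1}\sum_{0\le j<J_k}\delta_{\Sigma^j\zeta_k}$ converges weakly to a $\Sigma$-invariant probability measure $\mathbb P$. Along it, $\int f\,d\mathbb P\le\liminf_k\int f\,d\mathbb P_k$ for every lower semicontinuous $f:Z\to[0,\infty]$. Moreover, $\mathbb P$-almost every point lies in the support of $\mathbb P$ and returns infinitely often to each of its neighbourhoods.*

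Our main tool compares weak limits at the two ends of a path. Assume (R1)–(R4), and let $F\subset S$ be nonempty, closed and convex. Consider continuous piecewise affine paths $X_k:[0,h_k]\to H$ and step functions $Y_k:[0,h_k]\to S$, $\epsilon_k:[0,h_k]\to[0,\infty)$. We call them an *$F$-family* if

1. the $X_k$ are uniformly bounded, their lengths are bounded, and $\sup_t\|X_k(t)-Y_k(t)\|\to0$;
2. every weak cluster point of every sequence $\{Y_k(t_k)\}$ lies in $F$;
3. $\sup_k\int_0^{h_k}\mathscr B(y,Y_k(t))^+\,dt<\infty$ for each $y\in S$;
4. $\langle X_k'(t),v\rangle\ge\mathscr B(v,Y_k(t))-\epsilon_k(t)$ for all $v\in F$ and almost all $t$.

The *defect* of the family is $\limsup_k\int_0^{h_k}\epsilon_k$. By (R4), the arithmetic mean of two $F$-families with the same $h_k$ is an $F$-family. Its defect is at most the mean of the two defects.

**Lemma 2.5.** *If an $F$-family has defect $\epsilon<\infty$, $X_k(0)\rightharpoonup w$ and $X_k(h_k)\rightharpoonup w'$, then $\|w'\|^2\ge\|w\|^2-2\epsilon$.*

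Comparing norms of weak cluster points is an idea used for consecutive projections by Borodin and Kopecká [5]. The time averages below are of the kind used by Passty [16].

*Proof.* We may assume $h_k>0$. Let $\Lambda$ bound the lengths, and fix an integer $P\ge1$. Split $[0,h_k]$ into $P$ nondegenerate segments, on each of which $X_k$ has length at most $\Lambda/P$. Pass to a subsequence along which, for each of the $P$ segments, the endpoint values of $X_k$ and the mean value of $Y_k$ converge weakly, while the duration and the integral of $\epsilon_k$ converge in $[0,\infty]$.

Consider one of these segments $J_k$, of duration $|J_k|$. Let $p,p'$ be the limits at its left and right endpoints, and let $v_k\rightharpoonup v$ be the mean values of $Y_k$. Property 1 gives $\|p-v\|\le\Lambda/P$.

For any $c\in H$ there are $t_k\in J_k$ with $\langle Y_k(t_k),c\rangle\ge\langle v_k,c\rangle$. Property 2 therefore gives $\langle v,c\rangle\le\sup_{z\in F}\langle z,c\rangle$. Hence $v\in F$.

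We claim that
$$\liminf_k\int_{J_k}\mathscr B(v,Y_k)\ge0.$$
By convexity, $\int_{J_k}\mathscr B(y,Y_k)\ge|J_k|\mathscr B(y,v_k)$ for $y\in S$. If $|J_k|$ is bounded, take $y=v$ and use $\liminf_k\mathscr B(v,v_k)\ge\mathscr B(v,v)=0$. If $|J_k|\to\infty$, property 3 and (R4) give $\mathscr B(y,v)\le0$ for all $y\in S$. Then $v\in Sol(\mathscr B,S)$ by Lemma 2.1, and the integrand is nonnegative. The claim follows.

Property 4 now gives $\langle p'-p,v\rangle\ge-\lim_k\int_{J_k}\epsilon_k$. Thus
$$\|p'\|^2-\|p\|^2=2\langle p'-p,v\rangle+\|p'-v\|^2-\|p-v\|^2\ge-2\lim_k\int_{J_k}\epsilon_k-\frac{\Lambda^2}{P^2}.$$
Summing over the segments yields $\|w'\|^2-\|w\|^2\ge-2\epsilon-\Lambda^2/P$. Let $P\to\infty$. □

## 3. Main Results

**Theorem 3.1.** *Let $\mathscr B$ satisfy (R1)–(R4), and let $\mathscr C:S\to H$ be an MK contraction. Let $\mathscr N:S\to H$ be nonexpansive or, more generally, quasi-nonexpansive with $I-\mathscr N$ demiclosed at zero. Assume that $\Omega:=Fix(\mathscr N)\cap Sol(\mathscr B,S)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.1), with $r_n>0$ and weights satisfying (1.2). Suppose that one of the following holds:*

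(A) $\inf_K\sup_MD_r(M,K)=0$;

(B) *$\{\beta_n\}$ is balanced and $\inf_KD_r(M,K)=0$ for every $M$;*

(C) *$H$ is finite dimensional and* (W$_2$) *holds;*

(D) *$\mathscr B$ has property* (P) *and* (W$_1$) *holds.*

*Then $\{x_n\}$ converges strongly to the unique $\bar x\in\Omega$ with $\bar x=Proj_\Omega\mathscr C\bar x$.*

*Proof.* The set $\Omega$ is closed and convex, and $Proj_\Omega\mathscr C$ is an MK contraction of $\Omega$. So $\bar x$ exists and is unique [13]. After a translation, $\bar x=0$. Put $u=\mathscr C0$. Then $\langle u,p\rangle\le0$ for all $p\in\Omega$.

**Step 1. Basic estimates.** We have $\|\mathscr Ny_n\|\le\|y_n\|\le\|x_n\|$. For $\varepsilon$ and $q$ as in Lemma 2.3, it follows that
$$\|x_{n+1}-\beta_nu\|\le(1-q\beta_n)\|x_n\|+q\beta_n\varepsilon.\tag{3.1}$$
By induction, $\|x_n\|\le\max\{\|x_0\|,\varepsilon+\|u\|/q\}$. Choose $R\ge1$ bounding all $\|x_n\|$ and $\|\mathscr Cy_n\|$, and set
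$$F=\{v\in Fix(\mathscr N):\|v\|\le R\},\qquad\Delta_n=\|x_n\|^2-\|x_{n+1}\|^2+5R^2\beta_n,$$
$$d_n=\|x_n-y_n\|+\|y_n-\mathscr Ny_n\|+\|x_{n+1}-x_n\|,$$
$$\mu_n=\min\{r_n^2,1\},\qquad\tau_n=\frac{\|x_n-y_n\|}{\min\{r_n,1\}}+\|y_n-\mathscr Ny_n\|.$$
From (1.1) and (R2),
$$\langle x_n-y_n,y_n-v\rangle\ge-r_n\mathscr B(y_n,v)\ge r_n\mathscr B(v,y_n),\quad\forall v\in S.\tag{3.2}$$
Hence, for $v\in F$,
$$\begin{aligned}\|x_{n+1}-v\|^2&\le\alpha_n\|y_n-v\|^2+\gamma_n\|x_n-v\|^2+4R^2\beta_n-\alpha_n\gamma_n\|x_n-\mathscr Ny_n\|^2\\&\le\|x_n-v\|^2+2\alpha_nr_n\mathscr B(y_n,v)+4R^2\beta_n\\&\qquad-\alpha_n\|x_n-y_n\|^2-\alpha_n\gamma_n\|x_n-\mathscr Ny_n\|^2.\end{aligned}$$
Also $d_n\le2(\|x_n-y_n\|+\|x_n-\mathscr Ny_n\|+R\beta_n)$. With $\kappa=\frac1{12}\inf_n\alpha_n\gamma_n>0$, we obtain
$$2\langle x_{n+1}-x_n,v\rangle+\Delta_n\ge\kappa d_n^2-2\alpha_nr_n\mathscr B(y_n,v)\ge2\alpha_nr_n\mathscr B(v,y_n),\quad\forall v\in F.\tag{3.3}$$
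Take $v=0$ and use $\mathscr B(y_n,0)\le0$. Together with telescoping, this gives
$$\Delta_n\ge\kappa d_n^2\ge\kappa\mu_n\tau_n^2,\qquad\Delta(W)\le6R^2\ \text{ for every window }W.\tag{3.4}$$

Suppose $x_{n_k}\rightharpoonup p$. If $d_{n_k}\to0$, then $p\in F$ by demiclosedness. Moreover,
$$\tau_{n_k}\to0\quad\Longrightarrow\quad p\in\Omega.\tag{3.5}$$
Indeed, in this case $y_{n_k}\rightharpoonup p\in Fix(\mathscr N)$. By (3.2), $\mathscr B(v,y_n)\le\tau_n\|y_n-v\|$, so $\mathscr B(v,p)\le0$ for all $v\in S$, and Lemma 2.1 applies.

**Step 2. Reduction.** We show that $x_n\to0$ provided that
$$\sum_{n\in W}\beta_n\langle u,x_n\rangle^+\to0\quad\text{uniformly over windows }W\text{ as }\min W\to\infty.\tag{3.6}$$
By (3.4), $\sum_W\beta_nd_n\le(6R^2\kappa^{-1}\max_W\beta_n)^{1/2}\to0$. Thus (3.6) also holds with $x_{n+1}$ in place of $x_n$. By (3.1),
$$\|x_{n+1}\|^2\le(1-q\beta_n)\|x_n\|^2+q\beta_n\varepsilon^2+2\beta_n\langle u,x_{n+1}\rangle.$$
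So $s_n=(\|x_n\|^2-\varepsilon^2)^+$ satisfies $s_{n+1}\le(1-q\beta_n)s_n+2\beta_n\langle u,x_{n+1}\rangle^+$.

Cut a tail of the indices into windows $[n_j,n_{j+1})$ of weight at least $1/2$. Then $s_{n_{j+1}}\le e^{-q/2}s_{n_j}+o(1)$, and $s_n\le s_{n_j}+o(1)$ within the $j$th window. Hence $s_n\to0$. As $\varepsilon$ is arbitrary, $x_n\to0$.

Assume from now on that (3.6) fails. Then $u\neq0$, and there are $\delta,\theta>0$ and windows $W_k$ with $\min W_k\to\infty$ such that
$$\beta(G\cap W_k)\ge\theta,\qquad\text{where }G=\{n:\langle u,x_n\rangle\ge2\delta\}.$$
We derive a contradiction in each of the four cases.

**Step 3. Interpolation.** Put $T_n=\sum_{j<n}\alpha_jr_j$. Let $X$ be the piecewise affine path with $X(T_n)=x_n$. On $[T_n,T_{n+1})$, put $Y=y_n$ and $\epsilon=\Delta_n/(2\alpha_nr_n)$.

Call a sequence of intervals $I_k$ *tame* if $\Delta(I_k)\to0$ and $|I_k|\Delta(I_k)$ is bounded. In that case $\max_{I_k}d_n\to0$, and $d(I_k)\le(|I_k|\Delta(I_k)/\kappa)^{1/2}$ is bounded.

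For such a sequence, restrict $(X,Y,\epsilon)$ to arbitrary subsegments of $[T_{\min I_k},T_{\max I_k}]$, translated to start at $0$. The result is an $F$-family of defect zero. Indeed, property 1 follows from the bounds on $d_n$, property 2 from demiclosedness, and property 4 from (3.3). By (3.2), the integral in property 3 is at most $(R+\|y\|)d(I_k)$. Lemma 2.5 therefore gives
$$T_{\min I_k}\le t_k\le t_k'\le T_{\max I_k},\quad X(t_k)\rightharpoonup w,\quad X(t_k')\rightharpoonup w'\quad\Longrightarrow\quad\|w'\|\ge\|w\|.\tag{3.7}$$

**Step 4. A counting argument.** Let $\mathcal I_k$ be a family of disjoint subintervals of $W_k$, each starting in $G$, with $\#\mathcal I_k\to\infty$. Mark an index $n(I)$ in each of them. We claim that the following is impossible.

(∗) Whenever, along a subsequence, $I_k\in\mathcal I_k$, $\Delta(I_k)\to0$, $x_{\min I_k}\rightharpoonup w$ and $x_{n(I_k)}\rightharpoonup p$, we have $p\in\Omega$ and $\|p\|\ge\|w\|$.

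Fix $Q$, and arrange $\mathcal I_k$ in groups of $Q$ successive members, ignoring a remainder. By (3.4), we can choose one group for each $k$ so that the sum of $\Delta_n$ over the smallest interval containing the group tends to zero. Along a subsequence, the iterates at its initial and marked indices have weak limits $w_1,p_1,\dots,w_Q,p_Q$.

Assume (∗). Summing (3.3) with $v=p_j\in\Omega$ gives $\langle w_{j+1}-p_j,p_j\rangle\ge0$. Since $\langle u,w_{j+1}-p_j\rangle\ge2\delta$,
$$\|w_{j+1}\|^2\ge\|p_j\|^2+\|w_{j+1}-p_j\|^2\ge\|w_j\|^2+4\delta^2/\|u\|^2.$$
For large $Q$ this contradicts $\|w_Q\|\le R$.

**Step 5. Case (A).** Choose $K\ge1$ with $\sup_MD_r(M,K)<\theta/8$. There are $M_k\to\infty$ such that, for large $k$, any disjoint $(M_k,K)$-quiet subintervals of $W_k$ have total weight at most $\theta/8$.

Let $V_k$ consist of those $n\in W_k$ for which $\beta([n,t-1])<\theta\beta_t/8$ for some $t\in W_k$ with $t>n$. For fixed $t$, these indices have weight at most $\theta\beta_t/8$. Hence $\beta(V_k)\le\theta/8$.

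Cover $(G\cap W_k)\setminus V_k$ from left to right. Start an interval $I$ at the first uncovered index of this set, and end it as soon as $|I|\beta(I)\ge K$. The last interval may be left unfinished at the end of $W_k$. Because $\min I\notin V_k$, all these intervals satisfy
$$|I|\beta(I)\le K':=2(1+8/\theta)K,\qquad\beta(I)^2\le K'\max_{W_k}\beta_n\to0.$$

Discard the unfinished interval, the $(M_k,K)$-quiet intervals, and those with $\Delta(I)>48R^2\beta(I)/\theta$. For large $k$, each of these three classes has weight at most $\theta/8$. The remaining family $\mathcal I_k$ has weight at least $\theta/2$, so $\#\mathcal I_k\to\infty$.

For $I\in\mathcal I_k$, let $n(I)$ minimize $\tau_n$ on $I$. Since $\mu(I)>M_k\beta(I)$, (3.4) gives
$$\kappa\tau_{n(I)}^2\le\Delta(I)/\mu(I)\le48R^2/(\theta M_k)\to0.$$
Any sequence $I_k\in\mathcal I_k$ is tame. Thus (3.5) and (3.7) give (∗), a contradiction.

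**Step 6. Cases (C) and (D).** Let $m=2$ and $m=1$, respectively. Cover $G\cap W_k$ from left to right as above, now ending $I$ as soon as $\sum_I\min\{r_n^m,1\}\ge1$. These sums are at most $2$. By (W$_m$), the weights of all the intervals, finished or not, tend to zero uniformly. So the family $\mathcal I_k$ of finished intervals has $\#\mathcal I_k\to\infty$.

In case (C), let $n(I)$ minimize $\tau_n$ on $I$. Then $\kappa\tau_{n(I)}^2\le\Delta(I)$ and $\|x_{n(I)}\|^2\ge\|x_{\min I}\|^2-\Delta(I)$. Weak limits are strong limits, so (∗) holds.

In case (D), only intervals with $\Delta(I)<1$ matter for (∗). Each of them contains an index with $\Delta_n\le\sqrt{\Delta(I)}\min\{r_n,1\}$. Let $n(I)$ be the first such index. By this choice and (3.3) with $v=0$,
$$\sum_{\min I\le n<n(I)}r_n\le\sqrt{\Delta(I)},\qquad0\le-\mathscr B(y_{n(I)},0)\le\frac{\sqrt{\Delta(I)}}{2\inf_n\alpha_n}.$$
In the situation of (∗), we have $w,p\in F$ by (3.4), and then $p\in\Omega$ by (P). By (R4), $\mathscr B(w,\cdot)$ is bounded below on bounded subsets of $S$. Summing (3.3) with $v=w$ over $\min I_k\le n<n(I_k)$ therefore gives $\langle p-w,w\rangle\ge0$. Hence $\|p\|\ge\|w\|$, and (∗) holds again. Both cases contradict Step 4.

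**Step 7. Case (B): selection of a recurrent pattern.** Let $b_k=\max_{W_k}\beta_n$ and $\ell_k=\lceil b_k^{-1/2}\rceil$. Then
$$1\le\ell_k^2b_k\le4,\qquad\theta/b_k\le|G\cap W_k|\le|W_k|\le\Gamma/b_k.$$
Divide the indices from $\min W_k$ onwards into *cells* $I_{k,0},I_{k,1},\dots$ of $\ell_k$ indices each. The first $J_k=\lfloor|W_k|/\ell_k\rfloor$ cells lie in $W_k$, and each of them has weight at least $1/(\Gamma\ell_k)$. For large $k$, $J_k\ge\theta\ell_k/8$.

Attach to the cell $I_{k,j}$ the three numbers
$$E_j=\ell_k\Delta(I_{k,j}),\qquad\chi_j=\mathbf 1_{\{I_{k,j}\cap G\ne\emptyset\}},\qquad\pi_j=\min_{n\in I_{k,j}}\tau_n.$$
They are the coordinates of a point $\zeta_k$ of the compact metrizable space $Z=([0,\infty]\times\{0,1\}\times[0,\infty])^{\mathbb N}$. Apply Lemma 2.4 to the left shift $\Sigma$. The limit measure $\mathbb P$ has three properties.

First, $\int E_0\,d\mathbb P_k\le6R^2\ell_k/J_k\le48R^2/\theta$. By invariance, all $E_j$ are finite almost surely.

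Second, $\mathbb P_k(\chi_0=1)\ge(|G\cap W_k|-\ell_k)/|W_k|$. The event is open and closed, so $\mathbb P(\chi_0=1)\ge\theta/\Gamma$.

Third, $\liminf_j\pi_j=0$ almost surely. To see this, fix $\eta,M>0$ and an integer $P\ge1$. Among the maximal subintervals of $W_k$ on which $\tau_n>\eta$, consider those with at least $P\ell_k$ indices. By (3.4), the ones with $\mu(I)>M\beta(I)$ have total weight at most $6R^2/(\kappa\eta^2M)$. The others are $(M,P^2/\Gamma)$-quiet. Counting the cells contained in these intervals gives
$$\mathbb P(\pi_0>\eta,\dots,\pi_{P-1}>\eta)\le\frac{8\Gamma}\theta\Big(\frac{6R^2}{\kappa\eta^2M}+D_r(M,P^2/\Gamma)\Big).$$
Let $P\to\infty$ and then $M\to\infty$. By (B), $\inf_j\pi_j=0$ almost surely. Invariance gives the third property.

We can therefore choose a recurrent point $\zeta=(E_j,\chi_j,\pi_j)_{j\ge0}$ in the support of $\mathbb P$ with
$$\chi_0=1,\qquad E_j<\infty\ \text{ for all }j,\qquad\liminf_j\pi_j=0.$$
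Every open neighbourhood of $\zeta$ has positive $\mathbb P_k$-measure for large $k$. Hence $\Sigma^{j_k}\zeta_k\to\zeta$ along a subsequence, for suitable $j_k$. Renumber the cells so that $j_k=0$. For each fixed $j$, the intervals $I_{k,0}\cup\dots\cup I_{k,j}$ then form a tame sequence.

**Step 8. Case (B): the contradiction.** By (3.5) and weak compactness, there is $\eta_0>0$ such that $\langle u,x_n\rangle\ge\delta$ implies $\tau_n\ge\eta_0$. Choose $P\ge1$ with $\pi_P<\eta_0$, and choose $\Lambda>E_0+\dots+E_P$. By recurrence, infinitely many $j$ satisfy
$$\chi_j=1,\qquad\pi_{j+P}<\eta_0,\qquad E_j+\dots+E_{j+P}<\Lambda.\tag{3.8}$$

For such a $j$ and large $k$, take $n'\in G\cap I_{k,j}$. Let $n''>n'$ be the first index with $\langle u,x_{n''}\rangle<\delta$. It occurs no later than the cell $I_{k,j+P}$. On $[n',n'')$ we have $\tau_n\ge\eta_0$, while $d_n\to0$ uniformly. For large $k$ this forces $r_n\le2d_n/\eta_0$ there. Consequently,
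$$T_{n''}-T_{n'}\le h:=\frac2{\eta_0}\sqrt{(P+1)\Lambda/\kappa},$$
and $h$ does not depend on $j$.

Fix $\eta>0$ and an integer $Q\ge1$. Choose $Q$ pairs $i<j$ such that $\pi_i<\eta$, $j$ satisfies (3.8), and the ranges $[i,j+P]$ are disjoint. For each pair and large $k$, take $n\in I_{k,i}$ with $\tau_n<\eta$, take $n',n''$ as above, and put
$$t_0=T_n,\qquad t_2=T_{n'},\qquad t_3=T_{n''},\qquad t_1=t_0+(t_3-t_2).$$
Pass to a subsequence along which $X(t_l)\rightharpoonup w_l$, $l=0,1,2,3$, for every pair. By (3.7), $\|w_2\|\le\|w_3\|$, and the $Q$ numbers $\|w_3\|^2-\|w_0\|^2$ have sum at most $R^2$. Fix a pair with $\|w_3\|^2\le\|w_0\|^2+R^2/Q$.

By (3.2), $\mathscr B(v,y_n)\le\eta\|y_n-v\|$ for $v\in S$. Hence the constant paths $X_k=Y_k=y_n$ on $[0,t_1-t_0]$, with $\epsilon_k=2R\eta$, form an $F$-family of defect at most $2R\eta h$. Also $y_n\rightharpoonup w_0$. Take the mean of this family and the restriction of $X$ to $[t_0,t_1]$. Lemma 2.5 gives
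$$\Big\|\frac{w_0+w_1}2\Big\|^2\ge\|w_0\|^2-2R\eta h.$$

The segments $[t_0,t_2]$ and $[t_1,t_3]$ have equal duration. Applying Lemma 2.5 to the mean of the two restrictions of $X$ gives $\|w_2+w_3\|\ge\|w_0+w_1\|$. Since $\langle u,w_2-w_3\rangle\ge\delta$, the parallelogram law yields
$$\frac{\delta^2}{4\|u\|^2}\le\frac{\|w_2\|^2+\|w_3\|^2}2-\Big\|\frac{w_2+w_3}2\Big\|^2\le\frac{R^2}Q+2R\eta h.$$
This is false for large $Q$ and small $\eta$. The proof is complete. □

**Remark 3.1.** The update for $x_{n+1}$ entered the proof only through (3.1) and (3.3), with $\inf_n\alpha_n>0$. In the setting of [17], there is $c>0$ with $\|\mathscr Ny-v\|^2\le\|y-v\|^2-c\|y-\mathscr Ny\|^2$ for $v\in Fix(\mathscr N)$. The computation of Step 1 then gives both estimates for the update used there, with $\alpha_n=1-\beta_n$, $\kappa=\frac1{12}\min\{c,1\}\inf_n\alpha_n$, and $R$ also bounding $\|\mathscr Cx_n\|$. So each of (A)–(D) gives strong convergence of that iteration as well.

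The next theorem shows that (B) describes all valid lower bounds.

**Theorem 3.2.** *Fix weights satisfying (1.2), with $\{\beta_n\}$ balanced. For a nonnegative sequence $\rho=\{\rho_n\}$, the following are equivalent.*

(i) *For all $H,S,\mathscr B,\mathscr N,\mathscr C$ as in Theorem 3.1, all $x_0$, and all positive $r_n\ge\rho_n$, the iteration (1.1) converges strongly to $\bar x$.*

(ii) *$\lim_{K\to\infty}D_\rho(M,K)=0$ for every $M>0$.*

*If* (ii) *fails, there is a counterexample in $\ell^2$ with $S$ a half-space, $\mathscr N$ nonexpansive and $\mathscr C$ constant, in which no orbit converges even weakly to a point of $\Omega$.*

*Proof.* If $r_n\ge\rho_n$, then $D_r\le D_\rho$. Thus (ii) implies (i) by Theorem 3.1.

Suppose (ii) fails. Choose $M\ge1$ and $\theta\in(0,1)$ with $D_\rho(M,K)>\theta$ for all $K$. Put
$$\alpha=\inf_n\alpha_n,\qquad c_1=12/\alpha,\qquad c_2=1+1/\alpha.$$
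We make $\mathscr N$ turn points slowly away from the solution set during quiet intervals, and let the resolvent turn them back. The use of slow rotations and a nonexpansive extension goes back to Genel and Lindenstrauss [8].

**Step 1. The parameters.** We choose successive disjoint windows $W_k$ and numbers $\varepsilon_k,\sigma_k>0$, $k\ge1$, by induction. Let
$$\nu_k=\min\{1,\sigma_1^2,\dots,\sigma_{k-1}^2\},\qquad\varepsilon_k=2^{-k}\nu_k.$$
Take a window $W_k$ containing disjoint intervals that are $(M,\varepsilon_k^{-2})$-quiet for $\rho$ and have total weight at least $\theta$. Set
$$b_k=\max_{W_k}\beta_n,\qquad\sigma_k=2\sqrt{Mb_k/\theta},\qquad\omega_k=c_1\varepsilon_k\sigma_k,\qquad L_k=\lfloor1/\omega_k\rfloor.$$
As the window moves to infinity, $\sigma_k$ and $L_k\sigma_k^2$ tend to zero. We may therefore require
$$c_2\omega_k\le\tfrac14,\qquad(\sqrt{2L_k}+c_1c_2)\sigma_k<\nu_k.\tag{3.9}$$
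We omit the subscript $k$ when working in one window. Note that $\frac12\le L\omega\le1$ and $\sigma^2|W|\le4M\Gamma/\theta$.

Each of the chosen quiet intervals has at least $1/(\varepsilon\sqrt b)\ge2L$ indices. Cut them into blocks of $2L$ indices, dropping remainders. The blocks cover at least $\theta/(2b)$ indices.

Call a block *good* if the sum of $\min\{\rho_n^2,1\}$ over it is at most $2L\sigma^2$. The other blocks cover at most $M/\sigma^2=\theta/(4b)$ indices, so the good blocks cover at least $\theta/(4b)$. By (3.9), on a good block we have $\rho_n<1$ and $\sum\rho_n^2\le2L\sigma^2$.

Put $r_n=\rho_n+\sigma$ on the first half of each good block, and $r_n=\rho_n+c_1c_2\sigma$ on the rest of $W$. Outside all the windows, put $r_n=\rho_n+1$.

**Step 2. The operators.** Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $g=\sum_{k\ge1}\varepsilon_ke_k$. Then $0<\|g\|\le1$. Define
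$$S=\{x:\langle x,e_0\rangle\ge0\},\quad Ax=\langle x,g\rangle e_0-\langle x,e_0\rangle g,\quad\mathscr B(x,y)=\langle Ax,y-x\rangle.$$
Since $A$ is bounded and skew-adjoint, (R1)–(R4) hold. It has no zero in the interior of $S$, so $0\in Sol(\mathscr B,S)\subset e_0^\perp$.

Write $z_k(\phi)=\cos\phi\,e_k+\sin\phi\,e_0$, and define
$$\mathscr N_00=0,\qquad\mathscr N_0z_k(\phi)=z_k(\phi+\omega_k)\quad(k\ge1,\ 0\le\phi\le5/4).$$
This mapping preserves norms and the inner products within each arc. It increases inner products between different arcs, because $5/4+\omega_k<\pi/2$. Hence it is nonexpansive, and we extend it to $\ell^2$ by Lemma 2.2.

Let $\Theta$ leave the $e_0$-coordinate unchanged and, for $k\ge1$, replace the $e_k$-coordinate $\xi$ by $\operatorname{sgn}(\xi)(|\xi|-\sigma_k^2)^+$. Then $\mathscr N=\mathscr N_0\Theta|_S$ is nonexpansive and fixes $0$.

Finally, let $\mathscr C\equiv u=\lambda e_0$, where $\lambda>0$ is chosen below. Since $0\in\Omega\subset e_0^\perp$, we have $\bar x=0$. The iteration becomes
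$$x_{n+1}=U_nx_n+\beta_n(u-x_n),\qquad U_n=(1-\alpha_n)I+\alpha_n\mathscr NRes^{\mathscr B}_{r_n},$$
and each $U_n$ is nonexpansive.

**Step 3. A scalar sequence.** In a window $W=W_k$, start from $\phi_{\min W}=0$ and put
$$t_n=\min\{r_n,\phi_n/\varepsilon\},\qquad\phi_{n+1}=\phi_n+\alpha_n(\omega-\varepsilon t_n).$$
Then $0\le\phi_{n+1}\le\phi_n+\omega$. Outside the first halves of good blocks we have $\varepsilon r_n\ge c_2\omega$. Considering $\phi_n\ge c_2\omega$ and $\phi_n<c_2\omega$ separately, we find at these indices
$$\phi_{n+1}\le\max\{\phi_n-\omega,\ c_2\omega\}.$$
By induction, $\phi_n\le c_2\omega$ outside the good blocks and at the first index of each. Throughout, $\phi_n\le c_2\omega+L\omega\le5/4$.

It follows that $t_n\le c_1c_2\sigma$ outside the good blocks, and $t_n\le\rho_n+c_1c_2\sigma$ inside them. Hence
$$t_n\le\nu_k,\qquad\sum_{n\in W}t_n^2\le2M+2c_1^2c_2^2\sigma^2|W|.\tag{3.10}$$

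Over the first half of a good block, $\sum r_n\le3L\sigma$ by the Cauchy–Schwarz inequality. If the block starts at $s$ and $L/2\le j\le L$, then
$$\phi_{s+j}\ge j\alpha\omega-3L\varepsilon\sigma\ge3L\varepsilon\sigma\ge\alpha/8.$$
Thus $\phi_{n+1}\ge\alpha/8$ for at least a quarter of the indices $n$ in good blocks. Since $\beta_n\ge b/\Gamma$ on $W$,
$$\sum_{n\in W}\beta_n\sin\phi_{n+1}\ge c_0:=\frac{\theta\sin(\alpha/8)}{16\Gamma}.\tag{3.11}$$

**Step 4. An approximate orbit.** Fix $n\in W_k$. Write $z=z_k$, $t=t_n$, $\psi=\phi_n-\varepsilon t$, $g'=g-\varepsilon e_k$, and
$$y=z(\psi)+t\sin\psi\,g'\in S.$$
We have $Res^{\mathscr B}_{r_n}(y+tAy)=y$. Indeed, this identity means that $(r_n-t)\langle Ay,v-y\rangle\ge0$ for all $v\in S$. That is clear if $t=r_n$. Otherwise $\psi=0$, $y=e_k$ and $Ay=\varepsilon e_0$, and it holds again.

Since $Az(\psi)=\varepsilon z'(\psi)-\sin\psi\,g'$,
$$y+tAy=z(\psi)+\varepsilon tz'(\psi)+t^2\sin\psi\,Ag'.$$
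By Taylor's formula, this point is within $2t^2$ of $z(\phi_n)$. Therefore $\|Res^{\mathscr B}_{r_n}z(\phi_n)-y\|\le2t^2$.

Because $t\le\nu_k$, the mapping $\Theta$ annihilates the coordinates of $y$ with index $1\le l<k$. It changes the $k$th coordinate by at most $\sigma^2$. The coordinates with $l>k$ have total norm at most $\sum_{l>k}\varepsilon_l\le\sigma^2$. Hence $\|\Theta y-z(\psi)\|\le2\sigma^2$, and
$$\|\mathscr NRes^{\mathscr B}_{r_n}z(\phi_n)-z(\psi+\omega)\|\le2t^2+2\sigma^2.$$

Now $\phi_{n+1}=(1-\alpha_n)\phi_n+\alpha_n(\psi+\omega)$ and $\|z''\|=1$. Taylor's formula gives
$$\|U_nz(\phi_n)-z(\phi_{n+1})\|\le3t_n^2+2\sigma^2+\omega^2.$$
Use (3.10), $\omega\le c_1\sigma$ and the bound on $\sigma^2|W|$. They show that the sum of these errors over $W_k$ is at most a constant $C$ independent of $k$ and $\lambda$.

**Step 5. Failure of convergence.** Choose $\lambda>C/c_0$, and suppose that $x_n\to0$. Put $v_n=x_n-z_k(\phi_n)$ for $\min W_k\le n\le\max W_k+1$. Then $\|v_n\|\to1$ uniformly as $k\to\infty$. Nonexpansiveness of $U_n$ gives
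$$\|v_{n+1}\|^2\le\|v_n\|^2+2\big\langle U_nz_k(\phi_n)-z_k(\phi_{n+1})+\beta_n(u-x_n),\ v_{n+1}\big\rangle.$$
Moreover, $\langle u-x_n,v_{n+1}\rangle=-\lambda\sin\phi_{n+1}+o(1)$ uniformly on $W_k$. Sum over $W_k$, use (3.11), and let $k\to\infty$. We obtain $0\le2C-2\lambda c_0$, a contradiction.

Finally, weak convergence to a point of $\Omega\subset e_0^\perp$ would give $\langle u,x_n\rangle\to0$, and hence (3.6). Step 2 of the proof of Theorem 3.1 uses none of (A)–(D), so this would again force $x_n\to0$. □

Conditions (C) and (D) are also exact. The two test problems are those of [17, Examples 5.2 and 5.3].

**Theorem 3.3.** *Fix weights satisfying (1.2) and numbers $r_n>0$. Among the problems of Theorem 3.1, the iteration (1.1) converges strongly to $\bar x$ from every starting point*

(i) *for all problems with $\dim H<\infty$ if and only if* (W$_2$) *holds;*

(ii) *for all problems with property* (P) *if and only if* (W$_1$) *holds.*

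*Proof.* Sufficiency is contained in Theorem 3.1.

For $m=2$, take $H=S=\mathbb R^2$ and $\mathscr B(x,y)=\langle Ax,y-x\rangle$, where $A$ is the rotation through $\pi/2$. Let $\mathscr N$ be the projection onto the first axis, and let $\mathscr C\equiv(1,0)$. For $m=1$, take $H=S=\mathbb R$, $\mathscr B(x,y)=(y^2-x^2)/2$, $\mathscr N=I$ and $\mathscr C\equiv1$. This bifunction has property (P).

In both cases $\Omega=\{0\}$. If $x_0=0$, the first coordinate $s_n$ of $x_n$ satisfies
$$\beta_n(1-s_n)=s_{n+1}-s_n+\alpha_n\frac{r_n^m}{1+r_n^m}s_n.$$
Suppose $s_n\to0$. Summing over intervals $I_k$ with $\min I_k\to\infty$ gives
$$\beta(I_k)=o\Big(1+\sum_{n\in I_k}\min\{r_n^m,1\}\Big),$$
which implies (W$_m$). □

Theorem 3.1 contains the theorem of Li and Yang and, with Remark 3.1, the sufficiency of (1.4) described in the introduction.

**Corollary 3.1.** *Under (1.2), condition (1.4) implies* (A) *when $m=2$, and* (W$_1$) *when $m=1$. In particular,* (A) *holds if $\inf_nr_n>0$.*

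*Proof.* Fix $\varepsilon>0$. By (1.4) and $\beta_n\to0$,
$$\beta(E)\le\varepsilon\sum_{n\in E}\min\{r_n^m,1\}+o(1)$$
uniformly over finite sets $E$ as $\min E\to\infty$. Since $\varepsilon$ is arbitrary, (W$_m$) follows. For $m=2$ we also get $D_r(M,K)\le\varepsilon M$, so $D_r\equiv0$. □

The last corollary shows that the new conditions are strictly weaker than (1.4), and that the dimension of $H$ matters.

**Corollary 3.2.** *Assume (1.2), with $\beta_n\asymp(n+1)^{-a}$ and $0<a\le1$. Let $b\ge0$ and $0\le c<1$, and let $\{n_j\}$ be increasing positive integers with $n_{j+1}-n_j\asymp n_j^c$. Require of the positive numbers $r_n$ only that $r_{n_j}\ge n_j^{-b}$. Among the problems of Theorem 3.1, this guarantees strong convergence to $\bar x$*

(i) *for all problems if and only if $2b+c<a$ and $2c\le a$;*

(ii) *for all finite dimensional problems if and only if $2b+c<a$;*

(iii) *for all problems with property* (P) *if and only if $b+c<a$.*

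*Proof.* Let $\rho_{n_j}=n_j^{-b}$, and let $\rho_n=0$ at the other indices. A window starting at $n$, with weight bounded away from zero, has $\asymp n^a$ indices. The sum of $\rho_i^m$ over it tends to infinity if $mb+c<a$, and is bounded otherwise. Theorem 3.3 gives (ii) and (iii), where for necessity we take $r_n=\rho_n+2^{-n}$.

For (i), we may now assume $2b+c<a$. Suppose $2c\le a$, and fix a sufficiently large $K$. In a window starting at $n$, every interval with $|I|\beta(I)\ge K$ contains $\asymp|I|n^{-c}$ of the indices $n_j$. Thus
$$\frac1{\beta(I)}\sum_{i\in I}\rho_i^2\asymp n^{a-c-2b}\to\infty,$$
and $D_\rho(M,K)=0$ for every $M$.

Suppose instead that $2c>a$. The intervals strictly between successive $n_j$ satisfy $|I|\beta(I)\asymp n_j^{2c-a}\to\infty$, and $\rho$ vanishes on them. They fill every late window up to weight $o(1)$. Hence $D_\rho\equiv1$. In both cases Theorem 3.2 gives (i). □
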